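\documentclass{amsart}
\usepackage{amssymb,amsmath,amsfonts}
\usepackage[margin=2.8cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{ass}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{alg}[theorem]{Algorithm}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\inte}{int}

\begin{document}

\title[Forward-reflected-backward splitting without continuity]
{Strong Convergence of a Safeguarded Forward-Reflected-Backward Splitting Method without Continuity Assumptions in Hilbert and Reflexive Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Forward-reflected-backward method; Halpern's iteration; discontinuous monotone operator; reflexive Banach space; self-adaptive step size; strong convergence}
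\subjclass[2020]{47H05; 47J20; 47J25; 65K15}

\begin{abstract}
Izuchukwu, Reich, Shehu and Taiwo proved that an anchored forward-reflected-backward method converges strongly to a zero of a sum $S+T$ of monotone operators in a Hilbert space, provided that $T$ is Lipschitz continuous. We remove this hypothesis altogether. With a new explicit step size and a safeguard on the reflection term, strong convergence holds for every maximal monotone $T$ with full domain, even if $T$ is discontinuous, set-valued and unbounded on bounded sets. Each iteration still costs one forward and one backward evaluation, and there is no linesearch. The theorem holds in every smooth and uniformly convex Banach space. After renorming, it holds in every reflexive Banach space if $S$ is a subdifferential or its domain has an interior point. In Hilbert spaces, one choice of parameters gives an $O(n^{-1/2}\log n)$ gap estimate in general, and an $O(1/n)$ best-iterate residual if $T$ is Lipschitz continuous near the limit. We also treat viscosity terms with any contraction constant below one, and show that the original step size rule can diverge for $Tx=x^3$.
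\end{abstract}

\maketitle

\section{Introduction}\label{Se1}
\noindent Let $S$ and $T$ be maximal monotone operators on a real Hilbert space $\mathcal H$ or, more generally, from a real reflexive Banach space $E$ to its dual. This paper concerns the problem
\begin{equation}\label{MIP}
\text{find } \widehat w \text{ such that } 0\in (S+T)\widehat w,
\end{equation}
whose solution set is denoted by $Z$. A splitting method for \eqref{MIP} accesses $S$ through its resolvent (a backward evaluation) and $T$ through its values (a forward evaluation).

For Lipschitz continuous $T$ on $\mathcal H$, Tseng's method \cite{Tseng} converges weakly using two forward evaluations per iteration. The forward-reflected-backward method of Malitsky and Tam \cite{MT},
\begin{equation}\label{FRB}
w_{n+1}=(I+\delta S)^{-1}\big(w_n-2\delta Tw_n+\delta Tw_{n-1}\big),
\end{equation}
needs only one. Izuchukwu, Reich, Shehu and Taiwo \cite{IRST} added an anchor $\hat v$ to it:
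\begin{align}
w_{n+1}&=(I+\delta_nS)^{-1}\big(\sigma_n\hat v+(1-\sigma_n)w_n-\delta_nTw_n-\delta_{n-1}(1-\sigma_n)(Tw_n-Tw_{n-1})\big),\label{FRAB}\\
\delta_{n+1}&=\min\Big\{\frac{\bar r\|w_{n+1}-w_n\|}{\|Tw_{n+1}-Tw_n\|},\ \delta_n+c_n\Big\}.\label{OLD}
\end{align}
Here $0<\bar r<\frac12$, $c_n\ge0$, $\sum c_n<\infty$, $\sigma_n\to0$ and $\sum\sigma_n=\infty$. Their main result \cite[Theorem 3.5]{IRST} states that $w_n\to P_Z\hat v$ strongly if $Z\ne\emptyset$ and $T:\mathcal H\to\mathcal H$ is monotone and Lipschitz continuous.

Later work has improved either the rate or the hypothesis on $T$. When a global Lipschitz constant is known, Cai and Zheng \cite{CZ} obtained an $O(1/n)$ last-iterate residual with one forward and one backward evaluation per iteration. Li, Sun, Wang, Zhang and Zhao \cite{SHARP} obtained this rate together with strong convergence. Ou, Themelis and Latafat \cite{OTL} gave a linesearch-free version of \eqref{FRB} in $\mathbb R^d$, for locally Lipschitz $T$ and a subdifferential $S$. Sun, Zhang and Zhao \cite{SZZ} studied an anchored extragradient method for continuous $T$, also in $\mathbb R^d$. Mu\~noz Garc\'ia and Rold\'an \cite{MR} equipped \eqref{FRB} with a linesearch for continuous $T$ in Hilbert space. They proved weak convergence if the step sizes stay away from zero or $T$ is uniformly continuous on weakly compact sets. Versions of \eqref{FRB} in Banach spaces, such as those in \cite{IRS}, keep the Lipschitz condition.

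An older line of work shows that a vanishing regularization can substitute for continuity. It goes back to Bruck \cite{Bruck74} and to Bakushinskii and Polyak \cite{BP}, who treated a single operator or a variational inequality in Hilbert space under boundedness or growth conditions. See also Nevanlinna \cite{Nev} for global schemes for a single operator in Hilbert space, and Chidume and Idu \cite{CI} for bounded operators in uniformly convex and uniformly smooth spaces. These schemes have no reflection term and rely on vanishing step sizes.

We combine the two approaches. The reflection term is kept when the last step satisfied a Lipschitz-type inequality. Otherwise it is omitted once, and an upper bound for later step sizes is lowered. No step is ever rejected or repeated.

\medskip
\noindent\textbf{Contributions.}
\begin{itemize}
\item We obtain the conclusion of \cite[Theorem 3.5]{IRST}, at the same cost per iteration, without assuming that $T$ is continuous, single-valued or bounded on bounded sets (Theorem \ref{THM1}). We need only $\dom S\subset\dom T$ and Rockafellar's condition $\dom S\cap\inte\dom T\neq\emptyset$. Moreover, the iterates are bounded exactly when \eqref{MIP} is solvable.
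\item The theorem holds in all smooth and uniformly convex Banach spaces. If $S$ is a subdifferential or $\inte\dom S\ne\emptyset$, it holds in all reflexive spaces after renorming. We know of no earlier method for \eqref{MIP} with one forward and one backward evaluation per iteration that converges strongly under these hypotheses on $S$ and $T$, even in Hilbert space.
\item The method exploits regularity without being told about it. In Hilbert space, if $T$ is Lipschitz continuous near the single point $P_Z\hat v$, the safeguard acts only finitely often and the best residual is $O(1/n)$ (Theorem \ref{THM3}). Without continuity, a gap estimate of order $n^{-1/2}\log n$ remains (Theorem \ref{THM2}).
\item The viscosity version converges for every contraction constant $\kappa<1$ and without continuity of $T$ (Theorem \ref{THM4}). In \cite[Theorem 5.3]{IRST}, $\kappa<\frac12$ and $T$ is Lipschitz continuous.
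\end{itemize}

\noindent\textbf{Organization.} Section \ref{Se2} collects the tools. Section \ref{Se3} introduces the method and proves the main theorem. Rates are derived in Section \ref{Se4}, and the viscosity version is treated in Section \ref{Se5}. Section \ref{Se6} gives examples, and Section \ref{Se7} lists open questions.

\section{Preliminaries}\label{Se2}
\noindent Throughout, $E$ is a real Banach space which is \emph{reflexive, smooth and locally uniformly convex}. The last property means that $\|x_n\|\to\|x\|$ and $\|x_n+x\|\to2\|x\|$ imply $x_n\to x$. Hilbert spaces and smooth uniformly convex spaces qualify. Every reflexive space has an equivalent norm with these properties, by Troyanski's theorem \cite{Tro} and Asplund averaging.

The normalized duality map $J:E\to E^*$ is given by $\langle Jx,x\rangle=\|x\|^2=\|Jx\|^2$. Put
\[
D(x,y):=\tfrac12\|x\|^2-\langle Jy,x\rangle+\tfrac12\|y\|^2\ \ge\ \tfrac12(\|x\|-\|y\|)^2 .
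\]
On a nonempty closed convex set $K$, the function $D(\cdot,v)$ has a unique minimizer $\Pi_Kv$, the generalized projection of $v$. We fix $\mu\in[0,1]$ such that
\begin{equation}\label{mu}
D(x,y)\ge\tfrac\mu2\|x-y\|^2\qquad\forall x,y\in E.
\end{equation}
This is no restriction, since $\mu=0$ is allowed. In a Hilbert space $J=I$, $D(x,y)=\frac12\|x-y\|^2$ and $\Pi_K$ is the metric projection $P_K$; there we always take $\mu=1$.

An operator $A:E\to2^{E^*}$ with graph $\mathcal G(A)$ is monotone if $\langle x^*-y^*,x-y\rangle\ge0$ for all $(x,x^*),(y,y^*)\in\mathcal G(A)$. It is maximal monotone if, in addition, it has no proper monotone extension, and then $A^{-1}(0)$ is closed and convex. Hemicontinuous monotone maps $E\to E^*$ are maximal monotone, as are subdifferentials of proper, convex and lower semicontinuous functions.

\begin{lemma}\label{LD}
\begin{itemize}
\item[(i)] $\langle Jx-Jw,w-y\rangle=D(y,x)-D(y,w)-D(w,x)$ for all $x,y,w\in E$.
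\item[(ii)] If $D(x,x_n)\to0$, then $x_n\to x$.
\item[(iii)] \cite[Proposition 2]{KT} If $E$ is uniformly convex, $\{x_n\}$ is bounded and $D(x_n,y_n)\to0$, then $\|x_n-y_n\|\to0$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (i) follows by expansion. In (ii) we have $\|x_n\|\to\|x\|$ and $\langle Jx_n,x\rangle\to\|x\|^2$. This settles the case $x=0$. If $x\ne0$, then $\|x_n+x\|\ge\langle Jx_n,x_n+x\rangle/\|x_n\|\to2\|x\|$, and local uniform convexity applies.
\end{proof}

\begin{lemma}[Rockafellar \cite{R69,R70}]\label{LR}
Let $A,B:E\to2^{E^*}$ be maximal monotone.
\begin{itemize}
\item[(i)] For $\delta>0$, the map $(J+\delta A)^{-1}$ is single-valued and defined on all of $E^*$.
\item[(ii)] If $\dom A\cap\inte\dom B\ne\emptyset$, then $A+B$ is maximal monotone.
\item[(iii)] $A$ is bounded on a neighborhood of each point of $\inte\dom A$.
\end{itemize}
\end{lemma}

The next lemma is a form of the classical quasi-boundedness of monotone operators; see \cite{BH}.

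\begin{lemma}\label{LQ}
Let $A$ be maximal monotone, $y\in\inte\dom A$, $y^*\in Ay$ and $R>0$. There is $C>0$ such that
\[
\|x^*\|\le C\big(1+\langle x^*-y^*,x-y\rangle\big)\qquad\text{for all }(x,x^*)\in\mathcal G(A)\text{ with }\|x\|\le R.
\]
\end{lemma}
\begin{proof}
Choose $\rho,M>0$ such that the closed ball with center $y$ and radius $\rho$ lies in $\dom A$, and all values of $A$ on it have norm at most $M$. For $\|u\|\le1$, monotonicity at $x$ and $y+\rho u$ gives
\[
\rho\langle x^*,u\rangle\le\langle x^*,x-y\rangle+M(\|x-y\|+\rho)\le\langle x^*-y^*,x-y\rangle+M(2\|x-y\|+\rho).
\]
Take the supremum over $u$.
\end{proof}

Convergence proofs for Halpern-type methods usually show that a residual tends to zero along a subsequence. For discontinuous $T$ this need not happen. The following lemma uses averages instead, as in the ergodic theorems of Bruck \cite{Bruck77} and Passty \cite{Passty}.

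\begin{lemma}\label{LA}
Let $A:E\to2^{E^*}$ be maximal monotone and let $\{x_n\}\subset E$ be bounded. Let $\delta_n>0$, let $\{\theta_n\}$ be a positive nonincreasing sequence with limit $0$, and assume that $\sigma_n:=\delta_n\theta_n\le1$ and $\sum\sigma_n=\infty$. Suppose that for each $(y,y^*)\in\mathcal G(A)$ there is $C>0$ with
\begin{equation}\label{window}
\sum_{n=i}^k\delta_n\langle y^*,x_n-y\rangle\le C\Big(1+\sum_{n=i}^k\sigma_n\Big)\qquad\forall k\ge i\ge1 .
\end{equation}
\begin{itemize}
\item[(i)] Then $A^{-1}(0)\ne\emptyset$.
\item[(ii)] Let $F:E\to\mathbb R$ be concave, continuous and bounded above, with $F\le0$ on $A^{-1}(0)$. If $V_n\ge0$, $\varepsilon_n\ge0$, $\sum\varepsilon_n<\infty$ and
\[
V_{n+1}\le(1-\sigma_n)V_n+\sigma_nF(x_n)+\varepsilon_n
\]
for all large $n$, then $V_n\to0$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Let $\Lambda_j$ be any finite intervals of positive integers with $L_j:=\sum_{n\in\Lambda_j}\delta_n\to\infty$. Such intervals exist, since $\sum\delta_n\ge\theta_1^{-1}\sum\sigma_n=\infty$. The averages $\bar x_j:=L_j^{-1}\sum_{n\in\Lambda_j}\delta_nx_n$ are bounded, so they have a weak cluster point $\bar x$. For each $N$ we have $\sum_{n\in\Lambda_j}\sigma_n\le N+\theta_NL_j$, so this sum is $o(L_j)$. Dividing \eqref{window} by $L_j$ gives $\langle y^*,\bar x-y\rangle\le0$ for all $(y,y^*)\in\mathcal G(A)$. By maximality, $0\in A\bar x$.

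(ii) Fix $\rho>0$ and put $f_n:=F(x_n)-\rho$. We claim that there is $K\ge0$ such that
\begin{equation}\label{K}
\sum_{n\in\Lambda}\delta_nf_n\le K\qquad\text{for every finite interval }\Lambda .
\end{equation}
Otherwise these sums tend to $+\infty$ along some intervals $\Lambda_j$. Since $F$ is bounded above, $L_j\to\infty$. Concavity gives $F(\bar x_j)\ge\rho$ for large $j$. As $F$ is weakly upper semicontinuous, the point $\bar x\in A^{-1}(0)$ from (i) satisfies $F(\bar x)\ge\rho$, a contradiction.

We now use an elementary fact. Suppose that the sums of numbers $h_n$ over all subintervals of $\Lambda$ are at most $K'\ge0$, and that $\omega_n\in[0,\omega]$ is monotone in $n$. Then
\[
\sum_{n\in\Lambda}\omega_nh_n=\int_0^\omega\sum_{n\in\Lambda,\ \omega_n>u}h_n\,du\le\omega K'.
\]
With the weights $\theta_n$, \eqref{K} yields $\sum_{n\in\Lambda}\sigma_nf_n\le\theta_iK$ for all finite intervals $\Lambda\subset[i,\infty)$. A second application, with the weights $\pi_{n,k}:=\prod_{j=n+1}^k(1-\sigma_j)$, yields $\sum_{n=i}^k\pi_{n,k}\sigma_nf_n\le\theta_iK$. Iterating the recursion for $V_n-\rho$ from a large index $i$, we obtain
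\[
V_{k+1}-\rho\le\pi_{i-1,k}(V_i-\rho)+\theta_iK+\sum_{n\ge i}\varepsilon_n .
\]
Here $\pi_{i-1,k}\to0$ as $k\to\infty$. Let $k\to\infty$, then $i\to\infty$, and finally $\rho\to0$.
\end{proof}

\section{Safeguarded Forward-Reflected-Backward Splitting Method}\label{Se3}

\begin{ass}\label{AS1}\leavevmode
\begin{itemize}
\item[(a)] $S,T:E\to2^{E^*}$ are maximal monotone.
\item[(b)] $\dom S\subset\dom T$ and $\dom S\cap\inte\dom T\ne\emptyset$.
\item[(c)] At least one of the following holds:
\begin{itemize}
\item[(c1)] $E$ is uniformly convex;
\item[(c2)] $S=\partial f$ for a proper, convex and lower semicontinuous function $f$;
\item[(c3)] $\inte\dom S\ne\emptyset$.
\end{itemize}
\end{itemize}
\end{ass}

Condition (b) is automatic if $\dom T=E$, and (c) is automatic in Hilbert space. By Lemma \ref{LR}(ii), $S+T$ is maximal monotone. We shall use the decreasing function
\[
\eta(b):=\frac1{b(1+\log b)^2}\quad(b\ge1),\qquad\text{which satisfies}\quad \eta(1)=\int_1^\infty\eta(b)\,db=1 .
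\]

\medskip\hrule
\begin{alg}\label{AL1}
Choose $\bar r\in(0,\frac12)$ and a nonincreasing function $\theta:[0,\infty)\to(0,1]$ with $\lim_{t\to\infty}\theta(t)=0$ and $\int_0^\infty\theta(t)\,dt=\infty$. Choose $\hat v\in E$, $w_1\in\dom T$ and $g_1\in Tw_1$. Set $e_1=0$, $t_0=d_0=0$ and $\delta_0=b_1=\lambda_1=1$. For $n\ge1$, do the following.

\smallskip\noindent\emph{Step 1.} Put $\alpha_n=\lambda_n\eta(b_n)$ and
\begin{equation}\label{step}
\delta_n=\begin{cases}\delta_{n-1},&\text{if }\delta_{n-1}(1+\|g_n\|)\le\alpha_n,\\[2pt]
\dfrac{\alpha_n}{2(1+\|g_n\|)},&\text{otherwise.}\end{cases}
\end{equation}
Put $a_n=\delta_n(1+\|g_n\|)$, $t_n=t_{n-1}+\delta_n$ and $\sigma_n=\delta_n\theta(t_n)$.

\smallskip\noindent\emph{Step 2.} Compute
\begin{equation}\label{iter}
w_{n+1}=(J+\delta_nS)^{-1}\big(\sigma_nJ\hat v+(1-\sigma_n)(Jw_n-e_n)-\delta_ng_n\big).
\end{equation}
Take any $g_{n+1}\in Tw_{n+1}$ and put $d_n=\|w_{n+1}-w_n\|$.

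\smallskip\noindent\emph{Step 3.} Call $n$ \emph{regular} if $\delta_n\|g_{n+1}-g_n\|\le\bar r\mu d_n$, and \emph{irregular} otherwise. Put
\[
(e_{n+1},b_{n+1})=\begin{cases}\big(\delta_n(g_{n+1}-g_n),\ b_n\big),&\text{if $n$ is regular},\\ \big(0,\ b_n+a_n\big),&\text{if $n$ is irregular}.\end{cases}
\]

\noindent\emph{Step 4.} If $\mu=0$, $n$ is irregular and $d_n>\eta(b_n)$, put $\lambda_{n+1}=\lambda_n/2$. Otherwise put $\lambda_{n+1}=\lambda_n$.
\end{alg}
\hrule\medskip

\begin{remark}
The algorithm is well defined because $w_{n+1}\in\dom S\subset\dom T$. In Hilbert space $\lambda_n\equiv1$, and after a regular step \eqref{iter} is exactly \eqref{FRAB}. If $\mu=0$, then $e_n\equiv0$ and \eqref{iter} is an anchored forward-backward step.

Unlike \cite{IRST}, we tie $\sigma_n$ to $\delta_n$ and make their ratio nonincreasing, because $\delta_n$ may now tend to zero. This restricts the choice of parameters, but not the class of problems. Some regularity of this kind is needed even for the corresponding continuous-time flow \cite{CPS}.
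\end{remark}

In the next four lemmas, Assumption \ref{AS1} holds and all sequences come from Algorithm \ref{AL1}. Define
\[
\varepsilon_n:=\begin{cases}0,&\text{if $n$ is regular},\\ a_n^2,&\text{if $n$ is irregular and }\mu>0,\\ a_nd_n,&\text{if $n$ is irregular and }\mu=0.\end{cases}
\]

\begin{lemma}\label{lem1}
\begin{itemize}
\item[(i)] The sequences $\{\alpha_n\}$ and $\{\delta_n\}$ are nonincreasing, and $0<\sigma_n\le\delta_n\le a_n\le\alpha_n\le1$. If $\delta_n\ne\delta_{n-1}$, then $a_n=\alpha_n/2$ and $\delta_n<\delta_{n-1}/2$.
\item[(ii)] We have $\sigma_n\to0$. If $\sum\delta_n=\infty$, then $\sum\sigma_n=\infty$.
\item[(iii)] There is a summable sequence $\zeta_n\ge0$ with $\varepsilon_n\le\zeta_n(1+d_n)$. In particular, $\sum\varepsilon_n<\infty$ if $\{w_n\}$ is bounded.
\end{itemize}
\end{lemma}
\begin{proof}
Part (i) is immediate from the definitions.

(ii) If $\sum\delta_n<\infty$, then $\sigma_n\le\delta_n\to0$. Otherwise $t_n\to\infty$, so $\sigma_n\le\theta(t_n)\to0$. In that case $\sum\sigma_n=\infty$, because $\sigma_n\ge\delta_{n+1}\theta(t_n)\ge\int_{t_n}^{t_{n+1}}\theta(t)\,dt$.

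(iii) Put $\zeta_n:=(b_{n+1}-b_n)\eta(b_n)+2(\lambda_n-\lambda_{n+1})$. Since $0\le b_{n+1}-b_n\le1$,
\[
(b_{n+1}-b_n)\eta(b_n)\le\int_{b_n}^{b_{n+1}}\eta(b)\,db+\eta(b_n)-\eta(b_{n+1}).
\]
Hence $\sum\zeta_n\le4$. Let $n$ be irregular. If $\mu>0$, or if $\mu=0$ and $d_n\le\eta(b_n)$, then $\varepsilon_n\le a_n\eta(b_n)\le\zeta_n$. In the remaining case, $\varepsilon_n\le\lambda_nd_n=2(\lambda_n-\lambda_{n+1})d_n\le\zeta_nd_n$.
\end{proof}

Put $n':=n+1$ if $n$ is regular and $n':=n$ otherwise. Then, for all $n\geq 1$,
\begin{equation}\label{eprop}
\delta_ng_n+e_{n+1}=\delta_ng_{n'}\qquad\text{and}\qquad\|e_n\|\le\bar r\mu d_{n-1}.
\end{equation}
Thus \eqref{iter} says that there is $s_{n+1}\in Sw_{n+1}$ with
\begin{equation}\label{incl}
\delta_n(s_{n+1}+g_{n'})-e_{n+1}=\sigma_n(J\hat v-Jw_{n+1})+(1-\sigma_n)(Jw_n-Jw_{n+1}-e_n).
\end{equation}
Let $\gamma:=\frac12-\bar r$, and fix $n_0\ge2$ such that $\sigma_n\le\gamma$ for $n\ge n_0$. For $y\in E$ define
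\begin{gather*}
V_n(y):=D(y,w_n)-\langle e_n,w_n-y\rangle+\tfrac{\bar r\mu}2d_{n-1}^2,\\
F_y(w):=D(y,\hat v)-D(w,\hat v),\qquad M_y:=\sup_{w\in E}F_y(w)=D(y,\hat v).
\end{gather*}
The function $V_n$ is a version of the energy used in \cite{MT,IRST}. We shall need it at points $y$ which are not solutions.

\begin{lemma}\label{lem2}
For all $y\in E$ and $n\ge n_0$,
\begin{gather}
V_n(y)\ge\tfrac12D(y,w_n),\label{pos}\\
V_{n+1}(y)+\gamma D(w_{n+1},w_n)+\delta_n\langle s_{n+1}+g_{n'},w_{n+1}-y\rangle\le(1-\sigma_n)V_n(y)+\sigma_nF_y(w_{n+1}).\label{E1}
\end{gather}
Let $C_0:=1/(\gamma\mu)$ if $\mu>0$, and $C_0:=1$ if $\mu=0$. If $p\in Sy$ and $q\in Ty$, then
\begin{equation}\label{E2}
\begin{split}
V_{n+1}(y)+\tfrac\gamma2D(w_{n+1},w_n)&+\delta_n\Delta_n+\delta_n\langle p+q,w_{n+1}-y\rangle\\
&\le(1-\sigma_n)V_n(y)+\sigma_nF_y(w_{n+1})+C_0(1+\|q\|)^2\varepsilon_n,
\end{split}
\end{equation}
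where $\Delta_n:=\langle s_{n+1}-p,w_{n+1}-y\rangle+\langle g_{n'}-q,w_{n'}-y\rangle$ is a sum of two nonnegative terms.
\end{lemma}
\begin{proof}
By \eqref{eprop} and \eqref{mu},
\[
|\langle e_n,w_n-y\rangle|\le\tfrac{\bar r\mu}2\big(d_{n-1}^2+\|w_n-y\|^2\big)\le\tfrac{\bar r\mu}2d_{n-1}^2+\bar rD(y,w_n).
\]
This gives \eqref{pos}. Pair \eqref{incl} with $w_{n+1}-y$ and apply Lemma \ref{LD}(i) twice to get
\begin{align*}
&D(y,w_{n+1})-\langle e_{n+1},w_{n+1}-y\rangle+\delta_n\langle s_{n+1}+g_{n'},w_{n+1}-y\rangle\\
&\quad=\sigma_nF_y(w_{n+1})+(1-\sigma_n)\big[D(y,w_n)-\langle e_n,w_n-y\rangle-\langle e_n,w_{n+1}-w_n\rangle-D(w_{n+1},w_n)\big].
\end{align*}
Use $-\langle e_n,w_{n+1}-w_n\rangle\le\frac{\bar r\mu}2(d_{n-1}^2+d_n^2)$ and add $\frac{\bar r\mu}2d_n^2$ to both sides. Then \eqref{E1} follows, because
\[
\bar r\mu d_n^2-(1-\sigma_n)D(w_{n+1},w_n)\le(2\bar r-1+\sigma_n)D(w_{n+1},w_n)\le-\gamma D(w_{n+1},w_n).
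\]
Next,
\[
\langle s_{n+1}+g_{n'},w_{n+1}-y\rangle=\Delta_n+\langle p+q,w_{n+1}-y\rangle+\langle g_{n'}-q,w_{n+1}-w_{n'}\rangle .
\]
The last term vanishes for regular $n$. For irregular $n$,
\[
\delta_n|\langle g_n-q,w_{n+1}-w_n\rangle|\le(1+\|q\|)a_nd_n\le\tfrac\gamma2D(w_{n+1},w_n)+C_0(1+\|q\|)^2\varepsilon_n .
\]
The second inequality is trivial if $\mu=0$. If $\mu>0$, it follows from \eqref{mu} and the inequality $xd_n\le\frac{\gamma\mu}4d_n^2+\frac{x^2}{\gamma\mu}$. Substituting in \eqref{E1} proves \eqref{E2}.
\end{proof}

\begin{lemma}\label{lem3}
If $Z\ne\emptyset$ or $\sum\delta_n<\infty$, then $\{w_n\}$ is bounded.
\end{lemma}
\begin{proof}
In either case we can choose $y$, $p\in Sy$ and $q\in Ty$ with $\sum\delta_n\|p+q\|<\infty$. Write $V_n=V_n(y)$. By \eqref{pos}, $\|w_n\|\le\|y\|+2\sqrt{V_n}$. Hence \eqref{E2} and Lemma \ref{lem1}(iii) provide a summable sequence $\beta_n\ge0$ with
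\[
V_{n+1}\le(1-\sigma_n)V_n+\sigma_nM_y+\beta_n\big(1+\sqrt{V_n}+\sqrt{V_{n+1}}\big)\qquad\forall n\ge n_0 .
\]
Fix $N\geq n_0$ and let $B_N:=\max_{n_0\le n\le N}V_n$. Induction on $n\le N$ gives
\[
V_n\le\max\{V_{n_0},M_y\}+\big(1+2\sqrt{B_N}\big)\sum_{k=n_0}^{n-1}\beta_k .
\]
Thus $B_N\le C(1+\sqrt{B_N})$ with $C$ independent of $N$. So $\{V_n\}$ is bounded, and so is $\{w_n\}$.
\end{proof}

The main difficulty is that the step sizes might shrink so fast that the iteration stalls. The next lemma excludes this, although $\{g_n\}$ is not known to be bounded.

\begin{lemma}\label{lem4}
We always have $\sum_{n=1}^\infty\delta_n=\infty$.
\end{lemma}
\begin{proof}
Suppose that $\sum\delta_n<\infty$. By Lemmas \ref{lem3} and \ref{lem1}, the sequence $\{w_n\}$ is bounded, $\sum\sigma_n<\infty$ and $\sum\varepsilon_n<\infty$. Summing \eqref{E2}, we find that for all $y\in\dom S$, $p\in Sy$ and $q\in Ty$,
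\begin{equation}\label{sums}
\sum_n\Big[D(w_{n+1},w_n)+\delta_n\langle s_{n+1}-p,w_{n+1}-y\rangle+\delta_n\langle g_{n'}-q,w_{n'}-y\rangle\Big]<\infty .
\end{equation}
All three terms are nonnegative. In particular, $\mu d_n^2\to0$, and so $e_n\to0$.

\emph{Claim 1: $a_n\to0$ and $\{b_n\}$ is bounded.} Take $y\in\dom S\cap\inte\dom T$ in \eqref{sums}. Lemma \ref{LQ}, applied to $T$, gives
\begin{equation}\label{gsum}
\sum_n\delta_n(1+\|g_{n'}\|)<\infty .
\end{equation}
By \eqref{eprop}, $a_n\le\delta_n(1+\|g_{n'}\|)+\|e_{n+1}\|\to0$. Since $n'=n$ for irregular $n$, \eqref{gsum} also shows that $\sum(b_{n+1}-b_n)<\infty$.

\emph{Claim 2: $d_n\to0$.} Under (c1) this follows from \eqref{sums} and Lemma \ref{LD}(iii).

Under (c2) take any $y\in\dom S$, and under (c3) take $y\in\inte\dom S$. Let $p\in Sy$. In both cases there is $C>0$ such that
\begin{equation}\label{psi}
\langle s_{k+1},w_n-w_{k+1}\rangle\le\psi_n:=C\big(1+\langle s_n-p,w_n-y\rangle\big)\qquad\forall k\ge n\ge n_0 .
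\end{equation}
Indeed, under (c2) the left-hand side is at most
\[
f(w_n)-f(w_{k+1})\le\langle s_n,w_n-y\rangle-\langle p,w_{k+1}-y\rangle=\langle s_n-p,w_n-y\rangle+\langle p,w_n-w_{k+1}\rangle .
\]
Under (c3) it is at most $\|s_n\|\,\|w_n-w_{k+1}\|$ by monotonicity, and Lemma \ref{LQ} applies to $S$.

By \eqref{sums}, $\sum\delta_{n-1}\psi_n<\infty$. Put $R_n:=\sum_{k\ge n}\delta_k$. Since $R_n\to0$, we have
\[
\sum_n\frac{\delta_{n-1}}{R_n}\ge\sum_n\log\frac{R_{n-1}}{R_n}=\infty .
\]
Consequently $\liminf_{n}\psi_nR_n=0$.

Now apply \eqref{E1} at the indices $k=n,\dots,m-1$, with the iterate $w_n$ in place of $y$. By \eqref{pos}, \eqref{psi} and $\sigma_k\le\delta_k$, there is $C'$, independent of $m>n\ge n_0$, such that
\[
\tfrac12D(w_n,w_m)\le V_m(w_n)\le\tfrac{\bar r\mu}2d_{n-1}^2+\psi_nR_n+C'\sum_{k\ge n}\delta_k(1+\|g_{k'}\|).
\]
The right-hand side does not depend on $m$, and its lower limit as $n\to\infty$ is $0$. Hence the function $\Phi(x):=\limsup_mD(x,w_m)$ satisfies $\liminf_n\Phi(w_n)=0$. This function is nonnegative, convex and bounded on bounded sets. It is therefore continuous and weakly lower semicontinuous. By reflexivity, $\Phi(\bar w)=0$ for some weak cluster point $\bar w$ of $\{w_n\}$. Lemma \ref{LD}(ii) gives $w_m\to\bar w$, which proves Claim 2.

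By Claim 1, $\inf_n\eta(b_n)>0$. By Claim 2, $\lambda_n$ is therefore halved only finitely often, and so $\inf_n\alpha_n>0$. Since $a_n\to0$, Lemma \ref{lem1}(i) shows that $\delta_n=\delta_{n-1}>0$ for all large $n$. This contradicts $\sum\delta_n<\infty$.
\end{proof}

\begin{theorem}\label{THM1}
Let Assumption \ref{AS1} hold, and let $\{w_n\}$ be generated by Algorithm \ref{AL1} with arbitrary selections $g_n\in Tw_n$. If $Z\ne\emptyset$, then $\{w_n\}$ converges strongly to $\Pi_Z\hat v$. If $Z=\emptyset$, then $\{w_n\}$ is unbounded.
\end{theorem}
\begin{proof}
In view of Lemma \ref{lem3}, it suffices to assume that $\{w_n\}$ is bounded and to deduce that $Z\neq\emptyset$ and $w_n\to\Pi_Z\hat v$. By Lemmas \ref{lem4} and \ref{lem1}, the sequence $\theta_n:=\theta(t_n)$ is nonincreasing with limit $0$, $\sum\sigma_n=\infty$ and $\sum\varepsilon_n<\infty$.

Let $y\in\dom S$, $p\in Sy$ and $q\in Ty$. The sequence $\{V_n(y)\}$ is bounded, by \eqref{eprop}. Summing \eqref{E2} gives, for $k\ge i\ge n_0$,
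\begin{equation}\label{win2}
\sum_{n=i}^k\delta_n\langle p+q,w_{n+1}-y\rangle\le V_i(y)+M_y\sum_{n=i}^k\sigma_n+C_0(1+\|q\|)^2\sum_{n=1}^\infty\varepsilon_n .
\end{equation}
Thus \eqref{window} holds for $A=S+T$ and $x_n=w_{n+1}$; the indices below $n_0$ affect only the constant. Lemma \ref{LA}(i) shows that $Z\ne\emptyset$.

Let $\widehat w:=\Pi_Z\hat v$, and choose $q\in T\widehat w$ with $-q\in S\widehat w$. By \eqref{E2},
\[
V_{n+1}(\widehat w)\le(1-\sigma_n)V_n(\widehat w)+\sigma_nF_{\widehat w}(w_{n+1})+C_0(1+\|q\|)^2\varepsilon_n\qquad\forall n\ge n_0 .
\]
The function $F_{\widehat w}$ is concave, continuous and bounded above. It is nonpositive on $Z$ by the definition of $\Pi_Z$. Lemma \ref{LA}(ii) yields $V_n(\widehat w)\to0$. By \eqref{pos} and Lemma \ref{LD}(ii), $w_n\to\widehat w$.
\end{proof}

We record two special cases. The first covers every problem admitted in \cite[Theorem 3.5]{IRST}.

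\begin{corollary}\label{COR}
\begin{itemize}
\item[(i)] Let $S$ and $T$ be maximal monotone on a Hilbert space $\mathcal H$, with $\dom T=\mathcal H$ and $Z\ne\emptyset$. Then Algorithm \ref{AL1} converges strongly to $P_Z\hat v$.
\item[(ii)] Let $X$ be any real reflexive Banach space, renormed as in Section \ref{Se2}. Let $K\subset X$ be nonempty, closed and convex, and let $T:X\to X^*$ be monotone and hemicontinuous. Suppose that some $w\in K$ satisfies $\langle Tw,y-w\rangle\ge0$ for all $y\in K$. Then Algorithm \ref{AL1}, with $S$ the normal cone operator of $K$, converges strongly to such a point.
\end{itemize}
\end{corollary}

\begin{remark}
The maximality of $T$ and the condition $\dom S\cap\inte\dom T\neq\emptyset$ were used only to obtain the maximality of $S+T$ and \eqref{gsum}. Theorem \ref{THM1} therefore remains true if they are replaced by the following conditions: $T$ is monotone and bounded on bounded subsets of $\dom S$, and $S+T$ is maximal monotone. This covers operators defined only on a feasible set with empty interior.
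\end{remark}

\section{Rates of Convergence}\label{Se4}
\noindent In this section Assumption \ref{AS1} holds, $Z\ne\emptyset$, $\widehat w:=\Pi_Z\hat v$, and Algorithm \ref{AL1} is run with
\[
\theta(t)=\frac2{2+t}.
\]
The constants below may depend on the problem and on the run.

By maximality, a point $w$ lies in $Z$ exactly when $\langle p+q,w-y\rangle\le0$ for all $y\in\dom S$, $p\in Sy$ and $q\in Ty$. The first estimate bounds this gap and requires no continuity.

\begin{theorem}\label{THM2}
Suppose that $\mu>0$ and $\widehat w\in\inte\dom T$. Put $\Lambda_n:=\{k\le n:t_k>t_n/2\}$ and
\[
\bar w_n:=\Big(\sum_{k\in\Lambda_n}\delta_k\Big)^{-1}\sum_{k\in\Lambda_n}\delta_kw_{k+1}.
\]
There are $C$ and $N$ such that, for all $n\ge N$, $y\in\dom S$, $p\in Sy$ and $q\in Ty$,
\[
\langle p+q,\bar w_n-y\rangle\le C\big(1+\|y\|^2+\|q\|^2\big)\frac{\log n}{\sqrt n}.
\]
\end{theorem}
\begin{proof}
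We have $\sum_{k\in\Lambda_n}\delta_k\ge t_n/2$ and $\sum_{k\in\Lambda_n}\sigma_k\le t_n\theta(t_n/2)\le4$. Since $t_n\to\infty$, we have $\min\Lambda_n\ge n_0$ for large $n$. Both $\sup_iV_i(y)$ and $M_y$ are at most a constant times $1+\|y\|^2$. Hence \eqref{win2} gives
\[
\langle p+q,\bar w_n-y\rangle\le C(1+\|y\|^2+\|q\|^2)/t_n .
\]
It remains to bound $t_n$ from below. By Theorem \ref{THM1} and Lemma \ref{LR}(iii), $G:=1+\sup_n\|g_n\|$ is finite. Since $\mu>0$, we have $\alpha_n=\eta(b_n)$, and induction in \eqref{step} gives $\delta_n\ge\eta(b_n)/(2G)$. Moreover, $b_n\le1+Gt_n$ and $\delta_1\le t_n\le n$. Therefore
\[
t_n\ge n\delta_n\ge\frac{n}{2G(1+Gt_n)\big(1+\log(1+Gn)\big)^2}.
\]
It follows that $t_n\ge c\sqrt n/\log n$ for some $c>0$ and all $n\ge2$.
\end{proof}

The vector $u_n:=s_n+g_n\in(S+T)w_n$ is available from \eqref{incl} without further evaluations of $S$ or $T$. To estimate it, we compare $\{w_n\}$ with an exact Halpern proximal sequence. This device is due to Yoon and Ryu \cite{YR} and is also used in \cite{SHARP}. The estimate \eqref{rho} below follows Sabach and Shtern \cite{SS}.

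\begin{theorem}\label{THM3}
Let $E$ be a Hilbert space. Suppose that $T$ is single-valued and Lipschitz continuous on the intersection of $\dom S$ with some neighborhood of $\widehat w$. Then only finitely many indices are irregular, $\{\delta_n\}$ is eventually constant, and
\[
\sum_{k=2}^nk^2\|u_k\|^2=O(n).
\]
In particular, $\min_{n\le k\le2n}\|u_k\|=O(1/n)$.
\end{theorem}
\begin{proof}
Since $w_n\to\widehat w$, the sequence $\{g_n\}$ is bounded, and $\|g_{n+1}-g_n\|\le Ld_n$ for some $L$ and all large $n$. Suppose that $\delta_n\to0$. Then all large indices are regular, so $\{\alpha_n\}$ is eventually constant, while $a_n\to0$. By Lemma \ref{lem1}(i), $\{\delta_n\}$ is eventually constant, a contradiction.

Thus $\inf_n\delta_n>0$. Every change at least halves the step size, so $\delta_n$ eventually equals some $\delta>0$. Infinitely many irregular indices would give $b_n\to\infty$, and hence $\delta\le\eta(b_n)\to0$. This proves the first two assertions.

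Fix $N\ge n_0$ such that every $n\ge N$ is regular and has $\delta_n=\delta$. Put $\tau_n:=(2+t_n)/\delta>2$ and $\Gamma_n:=\tau_n(\tau_n-1)$. For $n\ge N$ we have $\sigma_n=2/\tau_n$ and $\tau_{n+1}=\tau_n+1$. Hence $\Gamma_n/n^2\to1$, and for $n>N$,
\begin{equation}\label{Gam}
\Gamma_n(1-\sigma_n)=\Gamma_{n-1},\qquad\Gamma_n(\sigma_{n-1}-\sigma_n)=2 .
\end{equation}
For $n\ge N$, equation \eqref{incl} reads
\begin{equation}\label{res}
w_{n+1}-e_{n+1}+\delta u_{n+1}=\sigma_n\hat v+(1-\sigma_n)(w_n-e_n).
\end{equation}
For the analysis only, define $y_N:=\hat v$ and
\[
y_{n+1}:=\big(I+\delta(S+T)\big)^{-1}\big(\sigma_n\hat v+(1-\sigma_n)y_n\big),\qquad\rho_n:=\|y_{n+1}-y_n\| .
\]
This resolvent is nonexpansive and fixes $\widehat w$. Therefore $\|y_n-\widehat w\|\le\|\hat v-\widehat w\|$ for $n\geq N$, and for $n>N$,
\[
\rho_n\le(1-\sigma_n)\rho_{n-1}+(\sigma_{n-1}-\sigma_n)\|\hat v-y_{n-1}\| .
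\]
By \eqref{Gam}, $\Gamma_n\rho_n\le\Gamma_{n-1}\rho_{n-1}+4\|\hat v-\widehat w\|$, and so
\begin{equation}\label{rho}
\rho_n=O(1/n).
\end{equation}

Put $\xi_n:=w_n-y_n$ and $h_n:=\xi_{n+1}-\xi_n$. The monotonicity of $S+T$ at $w_{n+1}$ and $y_{n+1}$, together with \eqref{res}, gives
\[
\langle\xi_{n+1}-e_{n+1},\xi_{n+1}\rangle\le(1-\sigma_n)\langle\xi_n-e_n,\xi_{n+1}\rangle .
\]
Since $2\langle\xi_n,\xi_{n+1}\rangle=\|\xi_n\|^2+\|\xi_{n+1}\|^2-\|h_n\|^2$, it follows that
\[
\tfrac12\|\xi_{n+1}\|^2-\langle e_{n+1},\xi_{n+1}\rangle\le(1-\sigma_n)\big[\tfrac12\|\xi_n\|^2-\langle e_n,\xi_n\rangle-\tfrac12\|h_n\|^2-\langle e_n,h_n\rangle\big].
\]
Let $Q_n:=\frac12\|\xi_n\|^2-\langle e_n,\xi_n\rangle+\frac{\bar r}2d_{n-1}^2$, which is nonnegative by \eqref{eprop}. We have $-\langle e_n,h_n\rangle\le\frac{\bar r}2(d_{n-1}^2+\|h_n\|^2)$ and $(1-\sigma_n)(1-\bar r)\ge\frac12$. Hence
\[
Q_{n+1}\le(1-\sigma_n)Q_n+\tfrac{\bar r}2d_n^2-\tfrac14\|h_n\|^2 .
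\]
From $d_n\le\|h_n\|+\rho_n$ we get $\|h_n\|^2\ge(1-\gamma)d_n^2-\rho_n^2/\gamma$. As $2\bar r=1-2\gamma$, this yields
\[
Q_{n+1}+\frac\gamma4d_n^2\le(1-\sigma_n)Q_n+\frac{\rho_n^2}{4\gamma}.
\]
Multiply by $\Gamma_n$ and sum. By \eqref{Gam} and \eqref{rho}, $\sum_{k\le n}k^2d_k^2=O(n)$. Finally, \eqref{res} and \eqref{eprop} give
\[
\delta\|u_{n+1}\|\le\sigma_n\|\hat v-w_n\|+2d_n+d_{n-1}.
\]
Since $\sigma_n=O(1/n)$ and $\{w_n\}$ is bounded, the estimate follows.
\end{proof}

\begin{remark}
The order $1/n$ is that obtained in \cite{CZ,SHARP} from a known global Lipschitz constant. Those bounds are explicit and concern the last iterate. Theorem \ref{THM3} concerns the best iterate, but assumes Lipschitz continuity only near $\widehat w$ and uses no knowledge of the constant.
\end{remark}

\section{Viscosity-type Safeguarded Splitting Method}\label{Se5}
\noindent In this section $E=\mathcal H$ is a Hilbert space. Following Moudafi \cite{Mou} and \cite[Section 5]{IRST}, we replace the anchor by a contraction $U:\mathcal H\to\mathcal H$ with constant $\kappa\in[0,1)$.

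\medskip\hrule
\begin{alg}\label{AL2}
Run Algorithm \ref{AL1} with \eqref{iter} replaced by
\[
w_{n+1}=(I+\delta_nS)^{-1}\big(\sigma_nUw_n+(1-\sigma_n)(w_n-e_n)-\delta_ng_n\big).
\]
\end{alg}
\hrule\medskip

\begin{theorem}\label{THM4}
Let parts {\rm(a)} and {\rm(b)} of Assumption \ref{AS1} hold, and let $Z\ne\emptyset$. Then the sequence generated by Algorithm \ref{AL2} converges strongly to the unique fixed point $\widehat w$ of $P_ZU$.
\end{theorem}
\begin{proof}
Lemma \ref{lem1} does not involve the anchor. Lemma \ref{lem2} concerns a single step, so it holds with $Uw_n$ in place of $\hat v$. Put $c:=(1-\kappa)/2\in(0,\frac12]$ and
\[
G_y(w):=c^{-1}\langle Uy-y,w-y\rangle-\|w-y\|^2 .
\]
The term $F_y(w_{n+1})$ in \eqref{E2} becomes
\[
\langle Uw_n-y,w_{n+1}-y\rangle-\tfrac12\|w_{n+1}-y\|^2\le c\,G_y(w_{n+1})+\kappa D(y,w_n).
\]
Since $\|e_n\|\le d_{n-1}/2$, we have $|\langle e_n,w_n-y\rangle|\le cD(y,w_n)+d_{n-1}^2/(8c)$. Hence $(1-c)D(y,w_n)\le V_n(y)+d_{n-1}^2/(8c)$. As $\kappa\le(1-c)^2$, we obtain
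\[
\kappa D(y,w_n)\le(1-c)V_n(y)+d_{n-1}^2/(8c).
\]
Put $W_n(y):=V_n(y)+\frac\gamma8d_{n-1}^2$, and enlarge $n_0$ so that $\sigma_n/(8c)\le(1-c\sigma_n)\gamma/8$ for $n\ge n_0$. For such $n$, \eqref{E2} gives
\begin{align*}
W_{n+1}(y)+\tfrac\gamma4D(w_{n+1},w_n)&+\delta_n\Delta_n+\delta_n\langle p+q,w_{n+1}-y\rangle\\
&\le(1-c\sigma_n)W_n(y)+c\sigma_nG_y(w_{n+1})+C_0(1+\|q\|)^2\varepsilon_n .
\end{align*}
This is \eqref{E2} with $W_n$, $c\sigma_n$, $G_y$ and $\gamma/2$ in place of $V_n$, $\sigma_n$, $F_y$ and $\gamma$. Moreover, $W_n$ satisfies \eqref{pos}, and $G_y$ is concave, continuous and bounded above.

The proofs of Lemma \ref{lem3}, of Lemma \ref{lem4} in case (c1), and of \eqref{win2} use the iteration only through these facts, \eqref{eprop} and Lemma \ref{lem1}. They therefore apply with $M_y:=\sup G_y\ge0$. Thus $\{w_n\}$ is bounded, $\sum\varepsilon_n<\infty$, $\sum c\sigma_n=\infty$, and \eqref{window} holds with $\theta_n=c\,\theta(t_n)$. Since $\widehat w=P_ZU\widehat w$, we have $G_{\widehat w}\le0$ on $Z$. Lemma \ref{LA}(ii) gives $W_n(\widehat w)\to0$, and hence $w_n\to\widehat w$.
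\end{proof}

\section{Illustrations}\label{Se6}
\noindent The first example shows that the Lipschitz hypothesis cannot simply be deleted from \cite[Theorem 3.5]{IRST}, so the method has to be modified.

\begin{example}
Let $\mathcal H=\mathbb R$, $S=0$, $Tx=x^3$ and $\hat v=0$. Consider \eqref{FRAB}--\eqref{OLD} with any $\bar r\in(0,\frac12)$, $c_n\ge0$ and $\sigma_n\in(0,\frac12]$. Choose $K>1$ with $\bar rK^2\ge2K+1$, and start from $w_0=1$, $w_1=-K$ and $\delta_0=\delta_1=\bar r$. We claim that for all $n\ge1$,
\[
w_n/w_{n-1}\le-K,\qquad\delta_{n-1}w_{n-1}^2\ge\bar r,\qquad\delta_nw_n^2\ge\bar r .
\]
This is true for $n=1$. If it is true for $n$, then $(w_n^3-w_{n-1}^3)/w_n\ge w_n^2\ge K^2w_{n-1}^2$, and so
\[
\frac{w_{n+1}}{w_n}\le(1-\sigma_n)(1-\bar rK^2)\le-K .
\]
Then $w_n^2+w_nw_{n+1}+w_{n+1}^2\le w_{n+1}^2$ and $w_n^2\le w_{n+1}^2$. Hence both entries of the minimum in \eqref{OLD} are at least $\bar r/w_{n+1}^2$, which completes the induction.

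Thus $|w_n|\ge K^n\to\infty$. By contrast, Algorithm \ref{AL1} converges to $0$ from every starting point, and Theorem \ref{THM3} applies.
\end{example}

\begin{example}
On $\mathcal H=\ell_2$, let $\varphi(x):=\sup_i|x_i|+\sum_{i\ge1}x_i^{2i}$. This function is convex, finite and lower semicontinuous, hence continuous. Let $B$ be a bounded skew-adjoint operator. Then $T:=\partial\varphi+B$ is maximal monotone with full domain. It is multivalued at the origin. At the $i$th unit vector its value has norm at least $2i+1$, so $T$ is unbounded on the unit ball. The results of \cite{CZ,IRST,SHARP,MR,OTL,SZZ} do not cover this operator for general $S$. Corollary \ref{COR}(i) applies to every maximal monotone $S$ for which \eqref{MIP} is solvable.
\end{example}

\begin{example}
Let $\Omega\subset\mathbb R^d$ be bounded and open, and let $1<p<\infty$. The space $E=W_0^{1,p}(\Omega)$ with the norm $\|\nabla w\|_{L^p}$ is smooth and uniformly convex. Let $a(x,\xi)$ be a Carath\'eodory vector field which is monotone in $\xi$ and satisfies $|a(x,\xi)|\le C(1+|\xi|^{p-1})$. For $h\in E^*$, the operator $Tw:=-\operatorname{div}a(\cdot,\nabla w)-h$ is monotone and continuous. Let $S$ be the normal cone operator of a nonempty obstacle set $\{w\in E:w\ge\psi\text{ a.e.}\}$. By Theorem \ref{THM1} with $\mu=0$, the iterates converge in $W_0^{1,p}(\Omega)$ whenever the obstacle problem has a solution. Neither strict monotonicity nor a modulus of continuity of $a$ is needed.
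\end{example}

\section{Conclusion and future research}\label{Se7}
\noindent Strong convergence with one forward and one backward evaluation per iteration requires neither continuity nor boundedness of the forward operator, and it is not confined to Hilbert spaces. In Hilbert space, the safeguard that makes this possible eventually switches off if $T$ is Lipschitz continuous near the limit.

Two questions are left open. First, Assumption \ref{AS1}(c) enters only in Claim 2 of Lemma \ref{lem4}, and we do not know whether it can be removed. Second, the constants in Section \ref{Se4} are not explicit, and we have not proved a last-iterate version of Theorem \ref{THM3}.

\end{document}
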